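\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\Kh}{\hat K}
\newcommand{\Th}{\hat\Theta}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\calE}{\mathcal E}
\newcommand{\calF}{\mathcal F}
\newcommand{\calJ}{\mathcal J}
\newcommand{\calN}{\mathcal N}
\newcommand{\calR}{\mathcal R}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{A short proof of the $\sqrt T$ regret upper-bound in the\\ linear quadratic regulator with unknown dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

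\begin{document}
\maketitle

\begin{abstract}
Wang and Janson (2022) state that noisy certainty equivalent control of an unknown linear quadratic regulator has regret $O_p(\sqrt T)$ and estimation error $O_p(T^{-1/4})$, with no logarithmic factors. We give a short, self-contained proof of these rates from a martingale strong law, a Gaussian integral, and a quadratic inequality. The statement needs one correction. The algorithm falls back on a stabilizing controller whenever the state exceeds a threshold, and we exhibit a system on which, with positive probability, this recurs forever and the regret is superlinear. Our proof covers the original algorithm on every instance where the stated regret bound is true. It covers every stabilizable system once the threshold is rounded up to a fixed staircase, with no other change to the algorithm.
\end{abstract}

\section{Introduction}

Guarantees for reinforcement learning are most useful when they are both sharp and easy to check. The linear quadratic regulator (LQR) with unknown dynamics is the simplest continuous problem in which to ask for both. \citet{wj22} gave the first regret upper-bound for it that has no logarithmic factor. This paper shortens the proof of that bound and determines when it holds.

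\subsection{Problem statement}

From a fixed $x_0$, the state $x_t\in\R^n$ responds to the control $u_t\in\R^d$ through
\begin{equation}\label{eq:system}
x_{t+1}=Ax_t+Bu_t+\varepsilon_t,\qquad \varepsilon_t\overset{i.i.d.}{\sim}\calN(0,\sigma_\varepsilon^2I_n),\quad \sigma_\varepsilon>0,
\end{equation}
where $\Theta=[A,B]$ is unknown. For known positive definite $Q$ and $R$, an algorithm $U$ has cost and regret
\[
\calJ(U,T)=\sum_{t=1}^T\big(x_t^\top Qx_t+u_t^\top Ru_t\big),\qquad \calR(U,T)=\calJ(U,T)-\calJ(U^*,T),
\]
where $U^*$ is the optimal feedback $u_t=Kx_t$ for known dynamics.

The main theorem of \citet{wj22} asserts that Algorithm~\ref{alg} below has regret $O_p(\sqrt T)$ on every stabilizable system. The algorithm performs a \emph{reset} to a known stabilizing gain whenever $\norm{x_t}>C_x\log t$. Let $\calE$ be the event that there are only finitely many resets. We prove the following.
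\begin{itemize}
\item On $\calE$, the estimation error is $O_p(T^{-1/4})$ and the regret is $O_p(\sqrt T)$ (Theorems~\ref{thm:est} and~\ref{thm:reg}).
\item Off $\calE$, the regret is at least of order $T\log^2T$. The asserted bound is therefore true exactly when $\P(\calE)=1$ (Theorem~\ref{thm:reset}).
\item There is a system with $\P(\calE)<1$, so the assertion is false as literally stated (Proposition~\ref{prop:example}).
\item If $\log t$ in the threshold is rounded up to the next factorial, then $\P(\calE)=1$ always, and both rates hold for every stabilizable system (Theorem~\ref{thm:reset}).
\end{itemize}

\subsection{Related works}

\citet{sf20} proved that the regret rate $\sqrt T$ cannot be improved in general. Certainty equivalence with added noise attains it up to logarithmic factors, with high probability \citep{mtr19,sf20}, in expectation \citep{jp21}, and almost surely \citep{lm23}. \citet{liu26} obtains the exact order $\sqrt T$ in a different setting, where a model within distance $O(T^{-1/4})$ of the truth is known in advance.

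For the present setting, the only earlier argument we know that removes the logarithm is that of \citet{wj22}. Two ideas below are theirs: measuring the Gram matrix on the two scales $T$ and $\sqrt T$, and feeding the estimation bound back into itself. They carry these out with the small-ball method of \citet{s18}, a family of high-probability events, a recursion for fourth moments obtained by integrating tail bounds, and several lemmas of \citet{wj21}. We need none of these. We work along a single sample path, where the feedback step becomes a quadratic inequality.

Our tools are classical. Bounding Gram matrices along a path by martingale limit theorems follows \citet{lw82} and \citet{cg91}. The Gaussian integral is the method of mixtures \citep{dls09,aps11}, and summing over scales is a standard addition to it; see \citet{wwr25} for related vector bounds. The cost identity in Section~\ref{sec:reg} is the usual completion of the square, as in \citet{f18}.

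The danger in the reset rule was pointed out by Lu and Mo. They simulated a noise-free oscillation between two stable gains \citep[Appendix~B]{lm21}, observed that the design of \citet{wj21} does not exclude frequent switching, and avoided it with a dwell time \citep{lm23}. We add a proof that such an oscillation can survive both the noise and the learning, and a remedy that changes only the threshold.

\subsection{Algorithm and assumptions}

\begin{assumption}[Stability]\label{asm}
There is a gain $K_0$, given to the algorithm, for which $A+BK_0$ has spectral radius less than $1$.
\end{assumption}

We use the following standard facts \citep{al84}. For any stabilizable pair $(A,B)$, the Riccati equation
\begin{equation}\label{eq:dare}
P=A^\top PA-A^\top PB(R+B^\top PB)^{-1}B^\top PA+Q
\end{equation}
has a unique positive definite solution, the optimal gain is $K=-(R+B^\top PB)^{-1}B^\top PA$, and $L:=A+BK$ has spectral radius less than $1$.

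It is also well known that the optimal gain is a Lipschitz function of the dynamics near $\Theta$ \citep{mtr19,sf20}. Indeed, nearby systems are stabilized by $K$, and the difference of the two sides of \eqref{eq:dare} has the invertible derivative $X\mapsto X-L^\top XL$ in $P$, so the implicit function theorem applies.

\begin{algorithm}[ht]
\caption{Stepwise noisy certainty equivalent control \citep{wj21,wj22}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Gain $K_0$, scalars $C_K>\norm K$ and $\sigma_\eta>0$, thresholds $(h_t)_{t\ge2}$.
\FOR{$t=0,1,2,\dots$}
\STATE If $t\ge 2$, compute $\Th_{t-1}\in\arg\min_{[A',B']}\sum_{s=0}^{t-2}\norm{x_{s+1}-A'x_s-B'u_s}^2$.
\STATE If $t\ge2$ and $\Th_{t-1}$ is stabilizable, let $\Kh_t$ be its optimal gain. Otherwise let $\Kh_t=K_0$.
\STATE If $t\ge 2$ and either $\norm{x_t}>h_t$ or $\norm{\Kh_t}>C_K$, replace $\Kh_t$ by $K_0$.
\STATE Apply $u_t=\Kh_tx_t+\eta_t$, with independent $\eta_t\sim\calN\big(0,\sigma_\eta^2\max(t,1)^{-1/2}I_d\big)$.
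\ENDFOR
\end{algorithmic}
\end{algorithm}

The original algorithm has $h_t=C_x\log t$ for an arbitrary $C_x>0$. (The 2022 paper writes the state test with a hidden constant, which only rescales $C_x$.) We allow any deterministic, positive, nondecreasing thresholds with $\log t\lesssim h_t\lesssim\log^2t$. This includes the original choice, and also the \emph{staircase}
\begin{equation}\label{eq:stair}
h_t=C_x\min\{k!:\ k!\ge\log t\},
\end{equation}
because $k!\le((k-1)!)^2$ for $k\ge4$. Time $t$ is a \emph{reset} if $\norm{x_t}>h_t$, and $\calE$ is the event that there are finitely many resets. Equation \eqref{eq:system} and Assumption~\ref{asm} are in force throughout.

\subsection{Notation}

Norms are Euclidean or spectral, and $C,C'$ denote non-random constants. We write $X_t\lesssim Z_t$ if there is a $C$ such that, almost surely, $X_t\le CZ_t$ for all $t$ beyond some finite \emph{random} time. For symmetric matrices the order is the semidefinite one. Adding ``on $\calE$'' restricts the claim to almost every outcome in $\calE$. If $0\le X_t\lesssim Z_t$ on $\calE$ and $Z_t=O_p(a_t)$, then $X_t1_\calE=O_p(a_t)$.

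Let $\calF_t=\sigma(\varepsilon_s,\eta_s:s<t)$. We use the martingale strong law in the following form \citep[Theorem~2.18]{hh80}. If $\zeta_s$ is integrable and $\calF_{s+1}$-measurable, $\E[\zeta_s\mid\calF_s]=0$, and $\gamma>0$, then
\begin{equation}\label{eq:slln}
\sum_{s\ge1}s^{-2\gamma}\,\E\big[\norm{\zeta_s}^2\mid\calF_s\big]<\infty\ \text{ a.s.}
\quad\Longrightarrow\quad
\sum_{s<t}\zeta_s=o(t^\gamma)\ \text{ a.s.}
\end{equation}

\subsection{Outline}

Sections~\ref{sec:est} and~\ref{sec:reg} prove the estimation and regret bounds on $\calE$. Section~\ref{sec:reset} studies the event $\calE$, and Appendix~\ref{app} verifies the counterexample.

\section{Bounding the estimation error by $O_p(T^{-1/4})$}\label{sec:est}

The proof tracks one quantity, the accumulated deviation from optimal feedback:
\[
\Delta_t=u_t-Kx_t,\qquad D_t=\sum_{s<t}\norm{\Delta_s}^2,\qquad r_t=2+D_t/\sqrt t .
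\]
We bound the estimation error in terms of $\log r_t$ (Lemma~\ref{lem:error}), and then use that bound to show that $r_t$ is $O_p(1)$ on $\calE$ (Lemma~\ref{lem:D}). We begin with the size of the state.

\begin{lemma}[State bounds]\label{lem:state}
There are constants $\rho\in(0,1)$, $\epsilon_0>0$ and $C$ for which Algorithm~\ref{alg} has the following property. If $s\le t$ and the gains $\Kh_s,\dots,\Kh_{t-1}$ all equal $K_0$, or all lie within $\epsilon_0$ of $K$, then
\begin{equation}\label{eq:stretch}
\norm{x_t}\le C\big(\rho^{t-s}\norm{x_s}+Y_t\big),\qquad\text{where } Y_t:=1+\sum_{k<t}\rho^{t-1-k}\norm{B\eta_k+\varepsilon_k}.
\end{equation}
Moreover, $\sup_t\E Y_t^4<\infty$, $Y_t\lesssim\sqrt{\log t}$, and $\norm{x_{t+1}}\lesssim h_t$.
\end{lemma}

\begin{proof}
Each of $A+BK_0$ and $L$ is a strict contraction in some norm, and remains one under small perturbations. So a product of $j$ matrices $A+B\Kh_k$, all of the first kind or all of the second, has norm at most $C\rho^j$. Unrolling \eqref{eq:system} gives \eqref{eq:stretch}. The moment bound on $Y_t$ follows from Minkowski's inequality, and the almost sure bound from Gaussian tails and Borel--Cantelli.

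Now let $s\le t$ be the last time with $\Kh_s\ne K_0$. Then $\norm{x_s}\le h_t$ and $\norm{\Kh_s}\le C_K$, so
\[
\norm{x_{s+1}}\le(\norm A+\norm BC_K)h_t+Y_{s+1}.
\]
Apply \eqref{eq:stretch} from $s+1$ to $t+1$, or from $0$ if there is no such $s$, and use $\max_{k\le t+1}Y_k=o(h_t)$.
\end{proof}

Call a policy \emph{tame} if $u_t=v_t+\eta_t$, where $v_t$ is square-integrable and $\calF_t$-measurable, and $\norm{x_t}+\norm{v_t}\lesssim\log^2t$. A tame policy has $D_t\lesssim t\log^4t$. Algorithm~\ref{alg} has bounded gains, so it is tame by Lemma~\ref{lem:state}. Define
\[
w_s=\begin{bmatrix}x_s\\ \Delta_s\end{bmatrix},\qquad G_t=\sum_{s<t}w_sw_s^\top,\qquad V_t=\diag\big(tI_n,\sqrt t\,I_d\big).
\]

\begin{lemma}[Gram matrix bounds]\label{lem:gram}
Every tame policy satisfies
\[
\diag\Big(\frac t{r_t}I_n,\ \sqrt t\,I_d\Big)\ \lesssim\ G_t\ \lesssim\ r_tV_t .
\]
\end{lemma}

\begin{proof}
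\emph{Upper bound.} We have $x_{s+1}=Lx_s+B\Delta_s+\varepsilon_s$ and $\sum_j\norm{L^j}<\infty$. Young's convolution inequality gives
\begin{equation}\label{eq:energy}
\sum_{s<t}\norm{x_s}^2\le C\Big(\norm{x_0}^2+D_t+\sum_{s<t}\norm{\varepsilon_s}^2\Big)\lesssim t+D_t .
\end{equation}
Hence $G_t\preceq\Tr(V_t^{-1}G_t)\,V_t\lesssim r_tV_t$.

\emph{Lower bound.} A Gaussian vector $g$ with mean $\mu$ and covariance $\Sigma$ satisfies
\[
\E gg^\top\succeq\Sigma,\qquad \E\norm{gg^\top-\E gg^\top}^2\le C\big(\norm\mu^2+\norm\Sigma\big)\norm\Sigma .
\]
Given $\calF_s$, both $x_{s+1}$ and $w_s$ are Gaussian, with means of norm $\lesssim\log^2s$. The covariance of $x_{s+1}$ is bounded and at least $\sigma_\varepsilon^2I_n$. That of $w_s$ is $\diag(0,\sigma_\eta^2s^{-1/2}I_d)$ for $s\ge1$. The centered outer products thus have conditional second moments $\lesssim\log^4s$ and $\lesssim s^{-1/2}\log^4s$. Applying \eqref{eq:slln} with $\gamma=1$ and $\gamma=1/3$ respectively,
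\[
\sum_{s<t}x_sx_s^\top\succeq\big(\sigma_\varepsilon^2t-o(t)\big)I_n,\qquad
G_t\succeq\diag\big(0,\sigma_\eta^2\sqrt t\,I_d\big)-o(t^{1/3})I_{n+d}.
\]
For $a\in\R^n$ and $b\in\R^d$, let $q=\sum_{s<t}(a^\top x_s+b^\top\Delta_s)^2$ be the quadratic form of $G_t$. Since $\sum_{s<t}(a^\top x_s)^2\le2q+2D_t\norm b^2$, we obtain, uniformly in $a$ and $b$,
\[
t\norm a^2\lesssim q+D_t\norm b^2,\qquad \sqrt t\,\norm b^2\lesssim q+t^{1/3}\norm a^2 .
\]
Substitute the first inequality into the second. As $t^{-2/3}D_t=o(\sqrt t)$, this gives $\sqrt t\,\norm b^2\lesssim q$. The first inequality then gives $t\norm a^2\lesssim r_tq$.
\end{proof}

The two bounds differ by at most a factor of order $r_t^2$. Only the logarithm of that factor enters the next lemma.

\begin{lemma}[Estimation error along a path]\label{lem:error}
For every tame policy there are random variables $\xi_t\ge0$ with $\E e^{\xi_t}\le3$ such that
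\begin{equation}\label{eq:error}
\norm{\Th_t-\Theta}^2\lesssim\Big(1+\frac{D_t}t\Big)\frac{\xi_t+\log r_t}{\sqrt t}.
\end{equation}
In particular, $\norm{\Th_t-\Theta}^2\lesssim t^{-1/2}\log^5t$.
\end{lemma}

\begin{proof}
Let $S_t=\sigma_\varepsilon^{-1}\sum_{s<t}w_s\varepsilon_s^\top$. By Lemma~\ref{lem:gram}, $G_t$ is eventually invertible, and the normal equations then read
\[
(\Th_t-\Theta)\begin{bmatrix}I_n&0\\K&I_d\end{bmatrix}=\sigma_\varepsilon S_t^\top G_t^{-1}.
\]
So $\norm{\Th_t-\Theta}^2\lesssim\norm{G_t^{-1}}\Tr(S_t^\top G_t^{-1}S_t)$. Lemma~\ref{lem:gram} gives $\norm{G_t^{-1}}\lesssim t^{-1/2}(1+D_t/t)$, and it remains to bound the trace.

The noise $\varepsilon_s$ is independent of $(\calF_s,\eta_s)$, which determines $w_s$. Successive conditioning therefore shows that, for each fixed $\Lambda\in\R^{(n+d)\times n}$,
\[
\E\exp\Big(\Tr(\Lambda^\top S_t)-\tfrac12\Tr(\Lambda^\top G_t\Lambda)\Big)=1 .
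\]
For an integer $k\ge1$, integrate each column of $\Lambda$ against $\calN(0,kV_t^{-1})$. This gives $\E M_{t,k}=1$, where
\[
M_{t,k}=\det\big(I+kV_t^{-1}G_t\big)^{-n/2}\exp\Big(\tfrac12\Tr\big[S_t^\top(G_t+V_t/k)^{-1}S_t\big]\Big).
\]
Set $\xi_t=\log\big(1+\sum_{k\ge1}k^{-2}M_{t,k}\big)$, so that $\E e^{\xi_t}=1+\pi^2/6\le3$. For all $k$ at once,
\[
\Tr\big[S_t^\top(G_t+V_t/k)^{-1}S_t\big]\le2\xi_t+4\log k+n\log\det\big(I+kV_t^{-1}G_t\big).
\]
Choose $k=\lceil r_t\rceil$. By Lemma~\ref{lem:gram}, $G_t+V_t/k\lesssim G_t$, and the eigenvalues of $kV_t^{-1}G_t$ are $\lesssim r_t^2$. Since $r_t\ge2$, we get $\Tr(S_t^\top G_t^{-1}S_t)\lesssim\xi_t+\log r_t$, which proves \eqref{eq:error}.

Finally, $\P(\xi_t>2\log t)\le3t^{-2}$, so $\xi_t\lesssim\log t$ by Borel--Cantelli. Together with $D_t\lesssim t\log^4t$, this gives the last claim.
\end{proof}

The estimates are thus consistent. Since the optimal gain is locally Lipschitz and $C_K>\norm K$, the state test is eventually the only one that can impose $K_0$, and
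\begin{equation}\label{eq:gain}
\norm{\Kh_t-K}\,1_{\{\norm{x_t}\le h_t\}}\lesssim\norm{\Th_{t-1}-\Theta}\to0 .
\end{equation}

\begin{lemma}[Deviation from optimal feedback]\label{lem:D}
Under Algorithm~\ref{alg}, $\norm{x_t}\lesssim Y_t$ and $\Delta_t\to0$ on $\calE$. Furthermore, $D_T1_\calE=O_p(\sqrt T)$.
\end{lemma}

\begin{proof}
We work on $\calE$. There $\Kh_t\to K$ by \eqref{eq:gain}, so \eqref{eq:stretch} gives $\norm{x_t}\lesssim Y_t$. As $\Delta_t=(\Kh_t-K)x_t+\eta_t$,
\[
\norm{\Delta_{t+1}}^2\lesssim\norm{\eta_{t+1}}^2+Y_{t+1}^2\norm{\Th_t-\Theta}^2 .
\]
The right side tends to $0$, by the last claim of Lemma~\ref{lem:error}, $Y_t\lesssim\sqrt{\log t}$, and $\eta_t\to0$. Hence $D_t/t\to0$. Now insert \eqref{eq:error} and use $\log(2+y)\le1+\sqrt y$:
\[
\norm{\Delta_{t+1}}^2\lesssim\norm{\eta_{t+1}}^2+t^{-1/2}Y_{t+1}^2(1+\xi_t)+t^{-3/4}Y_{t+1}^2\sqrt{D_t}.
\]
Summing over $t\le T$ and using $D_t\le D_T$ yields
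\begin{equation}\label{eq:quadratic}
D_T\lesssim\alpha_T+\beta_T\sqrt{D_T},
\end{equation}
where
\[
\alpha_T=\sum_{t=1}^T\Big(\norm{\eta_{t+1}}^2+t^{-1/2}Y_{t+1}^2(1+\xi_t)\Big),\qquad
\beta_T=\sum_{t=1}^Tt^{-3/4}Y_{t+1}^2 .
\]
The finitely many initial terms of $D_T$ are absorbed because $\alpha_T\ge\sqrt T\to\infty$. Solving \eqref{eq:quadratic} gives $D_T\lesssim\alpha_T+\beta_T^2$ on $\calE$.

The variables $\alpha_T$ and $\beta_T$ are defined on the whole probability space. Since $\E Y_t^4$ and $\E\xi_t^2$ are bounded, Cauchy--Schwarz gives $\E\alpha_T=O(\sqrt T)$ and $\E\beta_T=O(T^{1/4})$. By Markov's inequality, $\alpha_T+\beta_T^2=O_p(\sqrt T)$.
\end{proof}

\begin{theorem}\label{thm:est}
Algorithm~\ref{alg} satisfies
\[
\norm{\Th_T-\Theta}\,1_\calE=O_p(T^{-1/4})\quad\text{and}\quad\norm{\Kh_T-K}\,1_\calE=O_p(T^{-1/4}).
\]
\end{theorem}

\begin{proof}
In \eqref{eq:error} we have $\xi_T=O_p(1)$. By Lemma~\ref{lem:D}, $r_T1_\calE=O_p(1)$, and $D_T/T\to0$ on $\calE$. This gives the first bound, and \eqref{eq:gain} gives the second.
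\end{proof}

\section{Bounding the regret by $O_p(\sqrt T)$}\label{sec:reg}

\begin{theorem}\label{thm:reg}
Algorithm~\ref{alg} satisfies $\calR(U,T)\,1_\calE=O_p(\sqrt T)$.
\end{theorem}

\begin{proof}
Let $m_t=Ax_t+Bu_t=Lx_t+B\Delta_t$ and $H=R+B^\top PB$. Completing the square with \eqref{eq:dare},
\[
x_t^\top Qx_t+u_t^\top Ru_t+m_t^\top Pm_t=x_t^\top Px_t+\Delta_t^\top H\Delta_t .
\]
Since $x_{t+1}=m_t+\varepsilon_t$, summing gives
\[
\calJ(U,T)=\sum_{t=1}^T\varepsilon_t^\top P\varepsilon_t+\sum_{t=1}^T\Delta_t^\top H\Delta_t+2\sum_{t=1}^T\varepsilon_t^\top Pm_t+x_1^\top Px_1-x_{T+1}^\top Px_{T+1}.
\]
The first sum has i.i.d.\ terms and equals $T\sigma_\varepsilon^2\Tr P+O_p(\sqrt T)$. On $\calE$, Lemma~\ref{lem:D} shows that the second sum is $O_p(\sqrt T)$ and that the two boundary terms have size $\lesssim\log T$.

The same lemma gives a constant $C$ with $\norm{m_t}\le CY_t$ eventually on $\calE$. So on $\calE$ the third sum differs in only finitely many terms from
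\[
\sum_{t=1}^T\varepsilon_t^\top Pm_t\,1_{\{\norm{m_t}\le CY_t\}} .
\]
This is a martingale with second moment at most $C'\sum_{t\le T}\E Y_t^2=O(T)$, so it is $O_p(\sqrt T)$. Therefore
\[
\big(\calJ(U,T)-T\sigma_\varepsilon^2\Tr P\big)1_\calE=O_p(\sqrt T).
\]
Under $U^*$ we have $\Delta_t=0$, and \eqref{eq:stretch} holds from time $0$ with the $\eta_k$ set to zero. The same computation gives $\calJ(U^*,T)=T\sigma_\varepsilon^2\Tr P+O_p(\sqrt T)$. Subtracting finishes the proof.
\end{proof}

\section{Bounding the number of resets}\label{sec:reset}

It remains to decide when the indicator $1_\calE$ can be removed.

\begin{theorem}\label{thm:reset}
Algorithm~\ref{alg} has the following properties.
\begin{enumerate}
\item[(a)] With the staircase thresholds \eqref{eq:stair}, $\P(\calE)=1$. Hence, under Assumption~\ref{asm} alone,
\[
\calR(U,T)=O_p(\sqrt T),\qquad \norm{\Th_T-\Theta}=O_p(T^{-1/4}),\qquad\norm{\Kh_T-K}=O_p(T^{-1/4}).
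\]
\item[(b)] With any allowed thresholds, including $h_t=C_x\log t$, we have $T\log^2T\lesssim\calR(U,T)$ on the complement of $\calE$. Hence $\calR(U,T)=O_p(\sqrt T)$ if and only if $\P(\calE)=1$, and in that case all three bounds in (a) hold.
\item[(c)] With any allowed thresholds, $\P(\calE)=1$ if $\norm L<1$ (as is always the case for $n=1$), or if $L$ and $A+BK_0$ are strict contractions in a common norm.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $s<t$ be consecutive resets, with $s$ large. By \eqref{eq:gain}, the gains $\Kh_{s+1},\dots,\Kh_{t-1}$ lie within $\epsilon_0$ of $K$. Lemma~\ref{lem:state} gives
\[
h_t<\norm{x_t}\le C\big(\rho^{t-s-1}\norm{x_{s+1}}+Y_t\big)\le C'\rho^{t-s}h_s+h_t/2 .
\]
Thus $1\le h_t/h_s\le2C'\rho^{t-s}$, and there is a non-random $N$ with
\begin{equation}\label{eq:gaps}
h_t/h_s\le N\qquad\text{and}\qquad t-s\le N .
\end{equation}

(a) Off $\calE$, every large $j$ satisfies $s\le j<t$ for such a pair, so $h_{j+1}/h_j\le N$. For the staircase these ratios are unbounded. So $\P(\calE)=1$, and Theorems~\ref{thm:est} and~\ref{thm:reg} give the three bounds.

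(b) Off $\calE$, for large $T$ the interval $[T/2,T]$ contains at least $T/(2N)-1$ resets, by \eqref{eq:gaps}. A reset at time $t$ costs at least $\lambda_{\min}(Q)h_t^2$, so $T\log^2T\lesssim\calJ(U,T)$. On the other hand, \eqref{eq:energy} with $D_t=0$ gives $\calJ(U^*,T)\lesssim T$. The rest follows from Theorems~\ref{thm:est} and~\ref{thm:reg}.

(c) Suppose $\norm L<1$. If $t$ is large and not a reset, then \eqref{eq:gain} gives $\norm{x_{t+1}}\le(\norm L+o(1))h_t\le h_{t+1}$, so $t+1$ is not a reset either. Off $\calE$, all large times would thus be resets. But then \eqref{eq:stretch} gives $\norm{x_t}\lesssim Y_t=o(h_t)$, a contradiction. Under a common contracting norm, the proof of \eqref{eq:stretch} allows the two kinds of gain to be mixed, so again $\norm{x_t}\lesssim Y_t=o(h_t)$.
\end{proof}

With the original thresholds, the condition $\P(\calE)=1$ can fail.

\begin{proposition}\label{prop:example}
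Let $n=d=2$, $B=Q=R=I_2$, and
\[
A=\begin{bmatrix}0&16\\0&0\end{bmatrix},\qquad K_0=\begin{bmatrix}0&-16\\1&1/2\end{bmatrix}.
\]
Then Assumption~\ref{asm} holds. For every $x_0$, every $C_K>\norm K$, and all $C_x,\sigma_\eta,\sigma_\varepsilon>0$, Algorithm~\ref{alg} with $h_t=C_x\log t$ has $\P(\calE)<1$. In particular, its regret is not $O_p(\sqrt T)$.
\end{proposition}

The proof is in Appendix~\ref{app}. In this example the optimal gain throws the state across the threshold, and $K_0$ brings it back to a point from which it is thrown out again. The cycle has size $\log t$, so noise of size $\sqrt{\log t}$ cannot break it. The step of \citet{wj22} that fails here is the bound of $\norm{\Kh_t-K}$ by a multiple of the estimation error, which they use without the indicator in \eqref{eq:gain}.

\section{Discussion}

The logarithm disappears for a simple reason. On $\calE$, the deviation $D_T$ enters the estimation error only through $\log(2+D_T/\sqrt T)$, and even the square root of this ratio is small enough to give \eqref{eq:quadratic}. Like the two theorems of \citet{wj22}, our results are statements in probability. We do not quantify the random time after which the inequalities hold, and a finite-sample or expected-regret version would require this. It would also be interesting to characterize, in terms of $L$ and $A+BK_0$, the systems on which the original thresholds give $\P(\calE)=1$.

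\appendix

\section{Proof of Proposition~\ref{prop:example}}\label{app}

Substitution in \eqref{eq:dare} gives $P=\diag(1,129)$ and $K=-A/2$. With $e_1,e_2$ the standard basis and $y=(y^{(1)},y^{(2)})$,
\[
Ly=8y^{(2)}e_1,\qquad (A+BK_0)y=\big(y^{(1)}+y^{(2)}/2\big)e_2 .
\]
The second matrix has spectral radius $1/2$, so Assumption~\ref{asm} holds.

\paragraph{A trap for the noise-free dynamics.}
Let $f(y)=Ly$ if $\norm y\le1$, and $f(y)=(A+BK_0)y$ otherwise. Define
\[
\Gamma=\{ce_1:2\le c\le8\}\cup\{ce_2:1/3\le c\le9\},\qquad
\Gamma^+=\{y:\operatorname{dist}(y,\Gamma)\le1/20\}.
\]
We claim that $f(\Gamma^+)\subset\Gamma$. There are three cases for $y\in\Gamma^+$.
\begin{itemize}
\item If $\norm y\le1$, then $y$ is near the second segment, so $17/60\le y^{(2)}\le1$ and $8y^{(2)}\in[2,8]$.
\item If $y$ is near the first segment, then $\norm y>1$ and $y^{(1)}+y^{(2)}/2\in[1.9,8.1]$.
\item If $\norm y>1$ and $y$ is within $1/20$ of a point $ce_2\in\Gamma$, then $c\ge0.95$ and $y^{(1)}+y^{(2)}/2\in[0.4,4.6]$.
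\end{itemize}
In each case $f(y)\in\Gamma$.

\paragraph{An auxiliary policy is trapped almost surely.}
Put $y_t=x_t/h_t$. Let $U'$ act as Algorithm~\ref{alg} would on the observed history, except that when $t\ge2$ and $y_t\notin\Gamma^+$ it applies
\[
u_t=-Ax_t+h_{t+1}e_2+\eta_t .
\]
At such a step, $x_{t+1}=h_{t+1}e_2+\eta_t+\varepsilon_t$. At any other step $t\ge2$, we have $\norm{x_t}\le10h_t$ and the gain is bounded. So $\norm{x_t}\lesssim\log t$, and $U'$ is tame.

By Lemma~\ref{lem:error}, the estimates are consistent under $U'$, so \eqref{eq:gain} holds for the gains it computes. Also $h_t/h_{t+1}\to1$ and $\eta_t+\varepsilon_t=o(h_t)$. Therefore, almost surely,
\[
y_{t+1}=\begin{cases}f(y_t)+o(1)&\text{if }y_t\in\Gamma^+,\\ e_2+o(1)&\text{otherwise.}\end{cases}
\]
In both cases $\operatorname{dist}(y_{t+1},\Gamma)\to0$. Hence there is a deterministic $t_0\ge2$ such that the event
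\[
W=\{y_t\in\Gamma^+\text{ for all }t\ge t_0\}
\]
has positive probability under $U'$.

\paragraph{The algorithm is trapped with positive probability.}
Under both $U'$ and Algorithm~\ref{alg}, the history $(u_0,x_1,\dots,u_{t_0-1},x_{t_0})$ has an everywhere positive density, because each entry is a nondegenerate Gaussian given the earlier ones. Given this history, $W$ has the same conditional probability under the two policies, since from time $t_0$ they act identically until $y_t$ first lies outside $\Gamma^+$. So $\P(W)>0$ under Algorithm~\ref{alg}.

On $W$ we have $\norm{x_t}\ge h_t/4$ for all $t\ge t_0$. On $\calE$, Lemmas~\ref{lem:state} and~\ref{lem:D} give $\norm{x_t}\lesssim\sqrt{\log t}$. Thus $\P(W\cap\calE)=0$, and $\P(\calE)<1$. The claim about the regret follows from Theorem~\ref{thm:reset}(b). \qed

\end{document}
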